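\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rad}{\operatorname{rad}}

\title{Quasi-Optimal Navigation among Random Equal Balls:\\ Trapping in the Plane and Exponential Slowdown in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the map-based quasi-optimal controller of Cheniouni, Berkane and Tayebi in random sphere worlds. The obstacles are unit balls whose centers form a Poisson process conditioned on disjointness, with intensity below an arbitrary fixed bound. The target is the center of the workspace, and $\ell$ denotes the nominal mean free path. In the plane, the probability of reaching the target from distance $L$ decays exponentially in $L/\ell$. The expected area of the region of attraction is therefore $O(\ell^2)$, however large the workspace is. It is within a constant factor of the expected area from which the target is directly visible. In every dimension $n\ge2$, at fixed intensity and with probability tending to one as $L\to\infty$, all trajectories starting at distance $L$ need a time at least exponential in $L/\ell$ to get one obstacle radius closer to the target. The exponent in this lower bound tends to $1/(4(n-1))$ as the intensity tends to zero.
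\end{abstract}

\section{Introduction}
\subsection{Motivation}
Cheniouni, Berkane and Tayebi \cite{CBT} proposed a continuous feedback for sphere worlds that projects the nominal velocity successively onto the cones enclosing the blocking obstacles. They call its trajectories \emph{quasi-optimal}, and in their simulations most of these are shortest paths. In the plane, the undesired equilibria of this feedback can enclose invariant regions, called \emph{nests}, and almost global stability is obtained under a condition that excludes them \cite[Assumption 3]{CBT}. In three dimensions, almost global stability is conjectured.

One could hope to replace the planar condition by a guarantee for most initial positions in most environments. We show that, for the standard random model of disjoint equal disks, no such guarantee holds beyond a bounded number of mean free paths. We also show that in higher dimensions convergence, when it occurs, is exponentially slow in the initial distance.

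\subsection{Prior Literature}
Almost global navigation in sphere worlds is achieved by navigation functions \cite{KR}, by separating hyperplanes \cite{AK}, and by projection onto tangent cones \cite{Ber}. The obstructions found below thus belong to the controller and not to the environment. The closest earlier work is \cite{CBT} itself. It introduces nests and displays a specially arranged ring of them that forms a barrier. It gives no estimate of how often nests obstruct the vehicle, and no bound on the travel time.

Random forests have been used to study the limits of collision-free flight \cite{KF} and of lattice planners \cite{CSB}. Those works concern the existence of feasible paths. Our benchmark is the set of points that see the target. For overlapping Poisson obstacles, Calka, Michel and Porret-Blanc \cite{CMP} obtained tail bounds and small-obstacle asymptotics for the radius of this set. We know of no earlier estimate of the region of attraction or the travel time of the quasi-optimal controller in a random world.

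Three ingredients are borrowed. Our auxiliary paths are trajectories of Berkane's controller \cite{Ber}, with start and target exchanged. Tracking paths through cross-cuts in a universal cover is standard \cite{HS}. Obtaining exponential decay from a forbidden local pattern is in the spirit of Kesten's pattern theorem \cite{Kes}.

\subsection{Contributions}
The results concern Algorithm 1 of \cite{CBT} in the equal-radius model of Section \ref{sec:problem}, at intensities below any fixed bound.
\begin{itemize}
\item In the plane, the success probability from distance $L$ lies between $e^{-L/\ell}$ and $Ce^{-\alpha L/\ell}$. This determines the expected area of the region of attraction up to a constant factor. In large sparse worlds, the radius of this region has order $\ell\log\ell$. The visible set already attains both orders (Theorem \ref{thm:plane}).
\item The planar obstruction is topological. Seven suitably placed disks, arbitrarily far from both the vehicle and the target, force every path between the two to contain an undesired equilibrium (Lemma \ref{lem:lock}).
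\item In every dimension $n\geq 2$, we prove an exponential lower bound on the travel time. It holds with high probability for all distant initial positions simultaneously (Theorem \ref{thm:time}).
\end{itemize}

\subsection{Organization}
Sections \ref{sec:notation} and \ref{sec:problem} fix the notation and the model. Section \ref{sec:guide} describes the controller geometrically, and Section \ref{sec:explore} sets up the probabilistic argument. Sections \ref{sec:plane} and \ref{sec:time} contain the two theorems, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Notations and Preliminaries}\label{sec:notation}
Let $n\ge2$ and $d:=n-1$, and let $\kappa$ be the volume of the unit ball of $\mathbb{R}^d$. We write $\B(x,\rho)$ for a closed ball, $[x,z]$ for a segment, $|A|$ for Lebesgue measure, and $\rad A:=\sup_{x\in A}\|x\|$. An obstacle \emph{blocks} a segment if its interior meets the segment.

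We use two standard facts. A \emph{cross-cut} of a connected surface with boundary is a simple arc that meets the boundary exactly at its two endpoints. Each lift of a cross-cut to the universal cover divides the cover into two sides. Next, let $\Pi$ be a Poisson process of intensity $\lambda$ on a set $\D$. The Mecke formula \cite[Theorem 4.4]{LP} states that, for measurable $f\ge0$,
\begin{equation}\label{eq:mecke}
\EE\sum_{S}f(S,\Pi)=\lambda^m\int_{\D^m}\EE f(S,\Pi\cup S)\,dS,
\end{equation}
where the sum is over ordered $m$-tuples of distinct points of $\Pi$.

\section{Problem Formulation}\label{sec:problem}
The workspace is $\W:=\B(0,r_0)\subset\mathbb{R}^n$ with $r_0>2$, and the target is $0$. All obstacles have the same radius, which is the unit of length. A finite set $X$ of centers is \emph{admissible} if its points are at mutual distances greater than $2$ and lie in
\[
\D:=\{c:1<\|c\|<r_0-1\}.
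\]
Equivalently, Assumptions 1 and 2 of \cite{CBT} hold and no obstacle contains the target. The free space $\F$ is $\W$ minus the interiors of the balls $\B(c,1)$, $c\in X$.

Under $\PP$, the set $X$ is a Poisson process $\Pi$ of intensity $\lambda$ on $\D$, conditioned to be admissible. This is the hard-sphere model with activity $\lambda$. Its nominal mean free path is
\[
\ell:=1/(\lambda\kappa).
\]
We fix any $\ell_0>0$ and assume $\ell\ge\ell_0$. Unless stated otherwise, $C$ and $\alpha$ are positive constants that depend only on $n$ and $\ell_0$ and may change from line to line.

The vehicle obeys $\dot x=u(x)$, where $u$ is given by \cite[Algorithm 1]{CBT}. Start with $u_0:=-\gamma x$, where $\gamma>0$, and $p_0:=0$. If no obstacle blocks $[x,p_{k-1}]$, return $u(x):=u_{k-1}$. Otherwise, let $c_k$ be the center of the blocking obstacle nearest to $p_{k-1}$, and set
\begin{gather}
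V_k:=\frac{c_k-x}{\|c_k-x\|},\qquad \theta_k:=\arcsin\frac1{\|c_k-x\|},\qquad \beta_k:=\angle(u_{k-1},V_k),\notag\\
u_k:=u_{k-1}-\|u_{k-1}\|\frac{\sin(\theta_k-\beta_k)}{\sin\theta_k}V_k.\label{eq:step}
\end{gather}
If $\beta_k=0$, then $u_k=0$ and we return $u(x):=0$. Otherwise, $p_k$ is the point where the line through $x$ with direction $u_k$ touches the obstacle, and the recursion continues.\footnote{The prose of \cite{CBT} measures proximity to the previous obstacle, while its Algorithm 1 measures proximity to the previous tangent point. We follow Algorithm 1. An obstacle that only touches the segment requires no deflection and is ignored.} We call $(c_1,\dots,c_h)$ the \emph{list} at $x$.

The \emph{region of attraction} $\A$ is the set of points of $\F$ from which some solution in $\F$ converges to $0$. Uniqueness of solutions will not be needed. The \emph{visible set} is $\V:=\{x:[0,x]\subset\F\}$.

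\section{Guide Paths and the Speed Factor}\label{sec:guide}
The recursion can be read as a motion from the target to the vehicle.

\begin{definition}
The \emph{guide} $\Gamma_x$ of $x\in\F$ starts at $0$ and moves straight toward $x$. When it is about to enter an obstacle, it stops if its line passes through the center. Otherwise, it follows the boundary along the tangential component of the direction to $x$, until that direction is tangent to the obstacle. It then resumes its straight motion, and it ends on reaching $x$.
\end{definition}

The number $q_k:=\sin\beta_k/\sin\theta_k\in[0,1)$ is the distance from $c_k$ to the line through $x$ and $p_{k-1}$. Define the \emph{speed factor}
\[
s(x):=q_1q_2\cdots q_h,
\]
with $s(x)=1$ for an empty list.

\begin{lemma}\label{lem:guide}
Let $x\in\F$.
\begin{itemize}
\item[i)] Among the obstacles blocking $[x,p_{k-1}]$, the selected one is the farthest from $x$. The distances $\|c_k-x\|$ and $\|p_k-x\|$ strictly decrease with $k$, and $h\le(\|x\|+2)^n$.
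\item[ii)] One has $\|u(x)\|=\gamma\|x\|s(x)$. The guide hits the obstacles of the list in order, and it leaves the $k$-th at $p_k$ if $q_k>0$. Its distance to $x$ decreases, and it reaches $x$ if and only if $s(x)>0$.
\item[iii)] Deleting all centers with $\|c-x\|<\rho$ from $X$ truncates the list to its entries with $\|c_k-x\|\ge\rho$. In particular, it does not decrease $s(x)$.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix \ref{app:guide}. \end{proof}

A nearly central hit makes the later directions very sensitive to $x$. The small factor $q_k$ that it contributes to $s$ compensates for this, so the Lipschitz constant of $s$ is only polynomial.

\begin{lemma}\label{lem:regular}
Let $\N$ be the path component of $\{x\in\F:s(x)>0\}$ that contains $0$.
\begin{itemize}
\item[i)] The function $s$ is continuous on $\F$. The guide $\Gamma_x$, parametrized at constant speed on $[0,1]$, depends continuously on $x\in\{s>0\}$ in the uniform norm.
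\item[ii)] If $[x,z]\subset\W\cap\B(0,L)$ meets no obstacle, then $|s(x)-s(z)|\le2(L+2)^{2n}\|x-z\|$.
\item[iii)] One has $\V\subset\A\subset\N$.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix \ref{app:regular}. \end{proof}

\section{Exploration of the Random World}\label{sec:explore}
For an admissible set $S$, let $\PP^S$ be the law of $\Pi\cup S$ conditioned to be admissible. Thus $\PP^{\varnothing}=\PP$.

\begin{lemma}\label{lem:insert}
Let $Q$ be a bounded Borel set disjoint from $S$. Let $B_1,\dots,B_m\subset Q\cap\D$ be at distance greater than $2$ from one another and from the complement of $Q$. Under $\PP^S$ and given $X\setminus Q$, the law of $X\cap Q$ dominates the measure
\[
e^{-\lambda|Q|}\lambda^m\,db_1\cdots db_m
\]
on the configurations $\{b_1,\dots,b_m\}$ with $b_i\in B_i$. For $m=0$, this says that $X\cap Q$ is empty with conditional probability at least $e^{-\lambda|Q|}$.
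\end{lemma}
\begin{proof} See Appendix \ref{app:insert}. \end{proof}

The motion of the vehicle depends on obstacles far ahead of it. The guide of a fixed point, however, can be revealed one shell at a time. Fix $x\in\W$ and let $L:=\|x\|$. For $\rho\ge3$, set
\[
X_\rho:=\{c\in X:\|c-x\|\ge\rho\}.
\]
The point $x$ is free in the world $X_\rho$. Let $s_\rho(x)$ be its speed factor there.

Suppose that $s_\rho(x)>0$, $w\geq10$ and $w+3\le\rho\le L-1$. In the world $X_\rho$, the guide ends with a segment $[p,x]$. Either $p=0$, or $p$ is a tangent point and $\|p-x\|^2\ge\rho^2-1$. In both cases $\|p-x\|\ge\rho-1$. Choose Cartesian coordinates $(\tau,y)\in\mathbb{R}\times\mathbb{R}^d$ in which $x=(\rho,0)$ and $p=(\tau_p,0)$ with $\tau_p\le1$. The \emph{window} at $\rho$ of width $w$ is
\[
Q:=\{z=(\tau,y):\ \tau<\rho,\ \|y\|\le6,\ \rho-w\le\|z-x\|<\rho\}.
\]
It is determined by $X_\rho$ and lies in the region that $X_\rho$ does not reveal. Hence Lemma \ref{lem:insert} applies to it conditionally on $X_\rho$.

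\begin{lemma}\label{lem:window}
The window has the following properties.
\begin{itemize}
\item[i)] It contains $\{6<\tau\le w,\ \|y\|\le6\}$, and $\lambda|Q|\le6^d(w+6)/\ell$.
\item[ii)] Every obstacle of $X_{\rho-w}$ that blocks $[p,x]$ has its center in $Q$.
\item[iii)] A point $(\tau,y)\in Q$ lies in $\D$ if $(\tau-1)(\rho-\tau)>4L(\|y\|+1)$.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix \ref{app:window}. \end{proof}

\section{Region of Attraction in Two-Dimensional Worlds}\label{sec:plane}
Let $n=2$. We call the coordinate $y$ the height.

\begin{definition}\label{def:lock}
Let $\Delta\ge1000$, $w=14\Delta$ and $\rho\ge10^4\Delta$. The window contains a \emph{lock} if $X\cap Q$ consists of exactly seven points $b_1,\dots,b_7$, each within $\Delta/4$ in $\tau$ and within $0.05$ in $y$ of the following position:
\[
\begin{array}{c|ccccccc}
 &b_1&b_2&b_3&b_4&b_5&b_6&b_7\\\hline
\tau/\Delta&1&1&10&11&12&13&13\\
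y&1.2&-3&-0.2&1&0.2&0.4&-3
\end{array}
\]
\end{definition}

The guide of $x$ enters a lock between disks 1 and 2 and climbs over disk 3. It is then pushed down by disks 4 and 5, and it exits between disks 6 and 7. A guide that uses the same entrance but is aimed at the exit passes \emph{under} disk 3. These two behaviors cannot be joined continuously.

\begin{lemma}\label{lem:lock}
If a window of $x$ contains a lock, then $x\notin\N$.
\end{lemma}
\begin{proof} See Appendix \ref{app:lock}. \end{proof}

The probability of a lock stays bounded away from zero when $\Delta$ is of order $\ell$. This leads to the first main result. Recall that $\V\subset\A\subset\N$.

\begin{theorem}\label{thm:plane}
Consider the random world and the controller of Section \ref{sec:problem}, with $n=2$. There are $\alpha,C>0$, depending only on $\ell_0$, such that the following hold for all $\ell\ge\ell_0$ and $r_0>2$.
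\begin{itemize}
\item[i)] For every $x\in\W$,
\[
e^{-\|x\|/\ell}\le\PP(x\in\V)\le\PP(x\in\N)\le Ce^{-\alpha\|x\|/\ell}.
\]
\item[ii)] The expected areas satisfy
\[
\frac{\pi}{e}\min(\ell,r_0)^2\le\EE|\V|\le\EE|\N|\le C\min(\ell,r_0)^2.
\]
\item[iii)] For every $L>0$, one has $\PP(\rad\N>L)\le C\ell^2e^{-\alpha L/\ell}$.
\item[iv)] If $\ell\to\infty$ with $r_0\ge\ell\log\ell$, then with probability tending to one,
\[
\tfrac18\ell\log\ell\le\rad\V\le\rad\N\le C\ell\log\ell.
\]
\end{itemize}
\end{theorem}
\begin{proof} See Appendix \ref{app:plane}. \end{proof}

By item ii), obstacle avoidance enlarges the expected area of successful initial positions by at most a constant factor over driving straight at the target. The bound in item iii) does not involve $r_0$. Thus, at every positive intensity, a barrier of equilibria surrounds the target with probability tending to one as the workspace grows.

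\begin{rem}
The bounds are proved for $\N$, so they persist when $u$ is multiplied by any bounded scalar gain depending on time and position. They do not cover modified laws that cross the zero set of $s$, such as a unit-speed law with a tie-breaking rule. The value of $\alpha$ given by the proof is very small, and the theorem makes no numerical prediction for the scenes simulated in \cite{CBT}.
\end{rem}

\section{Travel Time in $n$-Dimensional Worlds}\label{sec:time}
The proof of Lemma \ref{lem:lock} is specific to the plane, but the decay of the speed factor is not. The next lemma concerns $s_3(x)$, which ignores the centers at distance less than $3$ from $x$ and is defined for every $x\in\W$.

\begin{lemma}\label{lem:moment}
There is $\eta=\eta(n,\ell_0)\in(0,1)$, with $\eta\to1$ as $\ell_0\to\infty$, such that for all $\ell\ge\ell_0$ and $x\in\W$,
\[
\EE\bigl[s_3(x)^d\bigr]\le C\exp\Bigl(-\frac{\eta\|x\|}{2\ell}\Bigr).
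\]
\end{lemma}
\begin{proof} See Appendix \ref{app:moment}. \end{proof}

A bound at each fixed point does not prevent the vehicle from finding a rare fast corridor. Lemma \ref{lem:regular} ii) allows us to rule this out. Let
\[
M(L):=\max\{s(x):x\in\F,\ \|x\|=L\}.
\]
Let $T(L)\in[0,\infty]$ be the infimum, over all solutions in $\F$, of the time taken to pass from $\|x\|=L$ to $\|x\|=L-1$.

\begin{theorem}\label{thm:time}
Consider the random world and the controller of Section \ref{sec:problem}, with $n\ge2$ and $\ell\ge\ell_0$. Let $\eta$ be as in Lemma \ref{lem:moment}.
\begin{itemize}
\item[i)] For $2\le L\le r_0$,
\[
\EE M(L)\le CL^{n+1}\exp\Bigl(-\frac{\eta L}{4(n-1)\ell}\Bigr).
\]
\item[ii)] For $3\le L\le r_0$ and $t>0$,
\[
\PP\bigl(T(L)\le t\bigr)\le C\gamma t\,L^{n+2}\exp\Bigl(-\frac{\eta L}{4(n-1)\ell}\Bigr).
\]
\end{itemize}
\end{theorem}
\begin{proof} See Appendix \ref{app:time}. \end{proof}

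For example, let $n=3$, $\ell\to\infty$ and $L/(\ell\log\ell)\to\infty$. With probability tending to one, every trajectory starting at distance at least $L$ needs time at least $\gamma^{-1}\exp((1/8-o(1))L/\ell)$ to enter $\B(0,L-1)$. Without obstacles, the vehicle goes from distance $L$ to distance $1$ in time $\gamma^{-1}\log L$.

\section{Conclusion}\label{sec:conclusion}
Among random equal balls, the useful range of the map-based quasi-optimal controller is governed by the mean free path. In the plane, its region of attraction has the same order of expected area as the visible set. In every dimension, the travel time from far away is at least exponential in the distance. Both effects arise because every projection, however distant its obstacle, multiplies the speed by a factor that can vanish. The sensor-based law of \cite{CBT} performs a single projection, and our bounds do not apply to it. We have not determined whether the success probability also decays exponentially for $n\ge3$, or for planar laws that keep the quasi-optimal heading but cross the zero set of $s$.

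\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:guide}}\label{app:guide}
Both ends of $[x,p_{k-1}]$ are in $\F$, so the blocking obstacles cut pairwise disjoint full chords from this segment. Suppose the chord of $\B(c,1)$ has its ends at distances $t'<t''$ from $x$. The power of a point gives $t't''=\|c-x\|^2-1$. Hence the order of the chords from $x$ is the order of the distances $\|c-x\|$. The same holds from $p_{k-1}$. The blocking obstacle nearest to $p_{k-1}$ is therefore the first one met from $p_{k-1}$ and the farthest from $x$. For this obstacle,
\[
\|p_k-x\|=\sqrt{\|c_k-x\|^2-1}=\sqrt{t't''}<t''\le\|p_{k-1}-x\|.
\]
The inequality for $\sqrt{\|c_k-x\|^2-1}$ also holds when $q_k=0$. So the listed obstacles are distinct and lie in $\B(x,\|x\|+2)$. Comparing volumes completes i).

Let $\omega_k:=u_k/\|u_k\|$. If $\beta_k>0$, write $\omega_{k-1}=\cos\beta_kV_k+\sin\beta_ke_k$, where $e_k$ is a unit vector orthogonal to $V_k$. Then \eqref{eq:step} gives, as in \cite{CBT},
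\begin{equation}\label{eq:omega}
\|u_k\|=q_k\|u_{k-1}\|,\qquad \omega_k=\cos\theta_kV_k+\sin\theta_ke_k.
\end{equation}
Thus $p_k$ is the tangent point in the half-plane that is bounded by the line $xc_k$ and contains the chord. This is where the sliding motion of the guide ends. Item ii) follows by induction.

For iii), a step whose selected center is kept is unchanged. At the first step whose selected center is deleted, all other blocking centers are nearer to $x$ and are deleted as well. The recursion therefore stops there.

\subsection{Proof of Lemma \ref{lem:regular}}\label{app:regular}
\textbf{Item i).} Near $0$, one has $s=1$ and $\Gamma_x=[0,x]$. Let $x^j\to x\ne0$. It suffices to show that every subsequence has a further subsequence along which the claimed limits hold. We may thus assume that all $x^j$ have the same list. We may also assume that the hitting points $z_k^j$, the exit points $p_k^j$ (where defined) and the factors $q_k^j$ converge, to $\bar z_k$, $\bar p_k$ and $\bar q_k$.

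Suppose that the guides up to $p^j_{k-1}$ converge to an initial part of $\Gamma_x$, whose factors have product $\bar q_1\cdots\bar q_{k-1}>0$. The segment $[\bar p_{k-1},\bar z_k]$ lies in $\F\cap[\bar p_{k-1},x]$, so it prolongs this initial part. There are two cases.
\begin{itemize}
\item Suppose $\bar q_k=1$. The $k$-th arc lies in the minor arc cut off by the chord, so its length is at most $2\arccos q_k^j\to0$. It affects neither the limiting path nor the limiting product.
\item Suppose $\bar q_k<1$. The chords converge to a chord of positive length in $[\bar z_k,x]$. Hence $\Gamma_x$ hits this obstacle at $\bar z_k$ with factor $\bar q_k$. If $\bar q_k>0$, the arcs converge to the arc of $\Gamma_x$. If $\bar q_k=0$, then $s(x^j)\to0=s(x)$ and we are done.
\end{itemize}
If no $\bar q_k$ vanishes, the final segments converge to a segment in $\F$, which completes $\Gamma_x$. The pieces and their lengths converge, so the constant-speed parametrizations converge uniformly, and $s(x^j)\to s(x)$.

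\textbf{Item ii).} The set of points with a given list and with $s>0$ is semialgebraic. So the segment splits into finitely many points and open intervals, and on each interval either $s=0$, or $s>0$ and the list is constant. By continuity, it suffices to bound $|\dot s|$ when $x$ moves at unit speed in an interval of the second kind with $h\geq1$. There, all quantities are smooth and $t_k:=\|p_k-x\|>0$. One has
\[
\|\dot\omega_0\|\le\frac1{t_0},\qquad \|\dot V_k\|\le\frac1{\|c_k-x\|}\le\frac1{t_k},\qquad |\dot\theta_k|\le\frac1{\|c_k-x\|t_k}\le\frac1{t_k}.
\]
Consider a frame rotating with angular velocity matrix $\dot V_kV_k^\top-V_k\dot V_k^\top$, whose operator norm is $\|\dot V_k\|$. In this frame $V_k$ is fixed, and $e_k$ has speed at most $(\|\dot\omega_{k-1}\|+\|\dot V_k\|)/\sin\beta_k$. By \eqref{eq:omega},
\[
\|\dot\omega_k\|\le\|\dot V_k\|+|\dot\theta_k|+\frac{\|\dot\omega_{k-1}\|+\|\dot V_k\|}{q_k},
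\qquad\text{so}\qquad q_k\|\dot\omega_k\|\le\|\dot\omega_{k-1}\|+\frac3{t_k}.
\]
Let $m_k:=q_1\cdots q_k$ and $m_0:=1$. Since $t_k$ decreases, induction gives $m_k\|\dot\omega_k\|\le(3k+1)/t_k$.

Next, $q_k^2=\|c_k-x\|^2-a_k^2$, where $a_k:=(c_k-x)^\top\omega_{k-1}\in(0,t_{k-1})$. Let $v_k:=c_k-x-a_k\omega_{k-1}$, which has norm $q_k$. Differentiation gives $q_k\dot q_k=-v_k^\top(\dot x+a_k\dot\omega_{k-1})$. Hence $|\dot q_k|\le1+t_{k-1}\|\dot\omega_{k-1}\|$, and
\[
|\dot s|\le\sum_{k=1}^hm_{k-1}|\dot q_k|\le\sum_{k=1}^h(3k-1)\le2h^2\le2(L+2)^{2n}.
\]

\textbf{Item iii).} On $\V$ one has $u=-\gamma x$, so $\V\subset\A$. Two points of $\F$ lying on no obstacle can be joined by a polygonal path that misses the obstacles and has length at most twice their distance. To build it, replace each chord by a detour just outside its minor arc. By i) and ii), $s$ is therefore Lipschitz on $\F$.

If $s(x^*)=0$, it follows that $\|u(x)\|$ is at most a constant times $\|x-x^*\|$ on $\F$. By Gr\"onwall's inequality, a solution that visits $x^*$ stays there, and $x^*\ne0$. A solution converging to $0$ thus forms, together with its limit, a path in $\{s>0\}$. Hence $\A\subset\N$. This argument is unchanged if $u$ is multiplied by a bounded gain.

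\subsection{Proof of Lemma \ref{lem:insert}}\label{app:insert}
Given $X\setminus Q$, the set $X\cap Q$ is a Poisson process on $Q\cap\D$, conditioned on its union with $X\setminus Q$ being admissible. Every configuration in the statement meets this condition. Before the conditioning, these configurations have density $e^{-\lambda|Q\cap\D|}\lambda^m$. The conditioning divides this density by a number that is at most one.

\subsection{Proof of Lemma \ref{lem:window}}\label{app:window}
If $\tau<\rho$ and $\|y\|\le6$, the distance from $(\tau,y)$ to $x$ lies in $[\rho-\tau,\rho-\tau+6]$. This gives the inclusion in i). It also shows that $0<\tau\le w+6$ on $Q$, which gives the volume bound.

No obstacle of $X_\rho$ blocks $[p,x]$. A blocking center in $X_{\rho-w}$ is within distance $1$ of this segment and at distance at least $3$ from $x$. So it has $\|y\|<1$ and $\tau<\rho$, which proves ii).

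Both $p$ and $x$ lie in $\B(0,R)$, where $R:=\min(r_0,2L)$. For $1\le\tau\le\rho$, the point $z$ with coordinates $(\tau,0)$ lies on $[p,x]$. Hence $\|z\|^2\le R^2-\|z-p\|\|z-x\|$, and
\[
r_0-\|z\|\ge\frac{R^2-\|z\|^2}{2R}\ge\frac{(\tau-1)(\rho-\tau)}{4L}.
\]
The point in iii) is therefore at distance less than $r_0-1$ from the target. This distance exceeds $1$, because the point is at distance less than $\rho\le L-1$ from $x$.

\subsection{Proof of Lemma \ref{lem:lock}}\label{app:lock}
Suppose that $x\in\N$, so that $\Gamma_x$ reaches $x$. Write $\Ob_i:=\B(b_i,1)$. By Lemma \ref{lem:window} i), no other obstacle meets the rectangle $\{\Delta/2\le\tau\le13.5\Delta,\ |y|\le3\}$. Define three pairwise disjoint cross-cuts of $\F$:
\begin{itemize}
\item $g_1$ is the segment from the top of $\Ob_2$ to the bottom of $\Ob_1$;
\item $g_2:=[b_3,b_4]\cap\F$;
\item $g_3$ is the segment from the top of $\Ob_7$ to the bottom of $\Ob_6$.
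\end{itemize}

\textbf{Step 1: $\Gamma_x$ crosses $g_1,g_2,g_3$ once each, in this order.}
In the rectangle, a line aimed at $x$ has slope at most $3/(\rho-14\Delta)$ in absolute value. Its height changes by less than $0.005$ across the rectangle. So a straight piece of the guide that leaves a disk stays within $0.01$ of the height of that disk's top or bottom.

By Lemma \ref{lem:guide} and Lemma \ref{lem:window} ii), the guide follows $y=0$ from $p$. It passes between $\Ob_1$ and $\Ob_2$ and hits $\Ob_3$ above its center. It continues at height $0.8\pm0.06$ and hits $\Ob_4$ below its center. It continues at height $0\pm0.06$ and hits $\Ob_5$ below its center. It then passes between $\Ob_6$ and $\Ob_7$ at height $-0.8\pm0.06$. The coordinate $\tau$ increases throughout this passage, and $g_1$ and $g_3$ are each crossed once, transversally.

The line $b_3b_4$ has slope in $(0,0.003)$. The endpoint of $g_2$ on $\Ob_3$ has negative height, while the arc on $\Ob_3$ has nonnegative heights. The endpoint on $\Ob_4$ has height above $0.94$, while the arc on $\Ob_4$ has heights at most $0.86$. So the arcs miss $g_2$. The straight piece from $\Ob_3$ to $\Ob_4$ starts above the line $b_3b_4$ and ends below it. It crosses this line at a height between those of $b_3$ and $b_4$, hence on $g_2$. The other straight pieces of the passage lie outside the $\tau$-range of $g_2$.

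Before $p$, the guide is farther from $x$ than all three cross-cuts. After it reaches $\tau=13.5\Delta$, it is nearer to $x$ than all three. So there are no further intersections.

\textbf{Step 2: if $v\in g_3$, then $\Gamma_v$ cannot visit $g_2$ after visiting $g_1$.}
Let $f(\tau):=(5.5-\tau/\Delta)/15$, and consider the trapezoid
\[
K:=\{\Delta/2\le\tau\le13.5\Delta,\ -2.5\le y\le f(\tau)\}.
\]
The function $f$ is decreasing, with $f(\Delta)=0.3$, $f(10\Delta)=-0.3$ and $f(13\Delta)=-0.5$. It changes by $1/60$ when $\tau$ changes by $\Delta/4$. Since $0.05+1/60<0.1$, Definition \ref{def:lock} gives the following.
\begin{itemize}
\item The endpoints of $g_1$ and $g_3$, and hence these two segments, lie in the interior of $K$.
\item The centers $b_1,b_3,b_4,b_5,b_6$ lie strictly above the graph of $f$. In particular, $g_2\cap K=\varnothing$. Their disks meet no side of $K$ except the upper one.
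\item The centers $b_2,b_7$ lie strictly below $y=-2.5$. Their disks meet no side of $K$ except the lower one.
\end{itemize}
Suppose $\Gamma_v$ is at a point $z$ on a side of $K$ with outward normal $\nu$, and has not stopped. On a straight piece, its forward direction is $v-z$. On an arc of $\Ob_i$, its forward direction is $(v-z)+\mu(z-b_i)$ with $\mu\ge0$. We have $\nu^\top(v-z)<0$, because $v$ is interior to $K$. On an arc we also have $\nu^\top(z-b_i)<0$, because $b_i$ lies beyond that side. So the forward direction points strictly into $K$. Once $\Gamma_v$ is in $K$ it cannot leave, which proves Step 2.

\textbf{Step 3: contradiction.}
Let $\sigma:[0,1]\to\{s>0\}$ be a path from the target to $x$. By Lemma \ref{lem:regular} i), the guides $\Gamma_{\sigma(t)}$ form a continuous family that begins with the constant path. Lift them to the universal cover of $\F$, all from one point $o$ above the target. Their endpoints form a continuous path $\tilde\sigma$ with $\tilde\sigma(0)=o$.

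By Step 1, the lift of $\Gamma_x$ crosses lifts $\tilde g_1,\tilde g_2,\tilde g_3$ of the cross-cuts, once each and in this order. These lifts are connected and pairwise disjoint, and each divides the cover into two sides. Therefore $\tilde g_1$ separates $o$ from $\tilde g_2$, $\tilde g_2$ separates $o$ from $\tilde g_3$, and $\tilde g_3$ separates $o$ from $\tilde\sigma(1)$.

It follows that $\tilde\sigma(t)\in\tilde g_3$ for some $t$. Let $v:=\sigma(t)\in g_3$. The lift of $\Gamma_v$ runs from $o$ to $\tilde g_3$. It must meet $\tilde g_2$, and it must meet $\tilde g_1$ before that. This contradicts Step 2.

\subsection{Proof of Theorem \ref{thm:plane}}\label{app:plane}
Here $\lambda=1/(2\ell)$.

\textbf{Item i).} The point $x$ is visible if no center lies within distance $1$ of $[0,x]$. The part of this neighborhood in $\D$ has area at most $2\|x\|$. Lemma \ref{lem:insert} with $m=0$ gives the lower bound. We prove the upper bound in the stronger form
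\begin{equation}\label{eq:frozen}
\PP^S(x\in\N)\le Ce^{-\alpha\|x\|/\ell}\qquad\text{for every admissible $S$ with at most two points.}
\end{equation}
Let $\Delta:=\max(1000,\ell)$, so that $\ell\le\Delta\le C\ell$. By enlarging $C$, we may assume $L:=\|x\|\ge2\cdot10^4\Delta$. Let $\rho_j:=L-1-14j\Delta$. Consider the shells $\{z:\rho_{j+1}\le\|z-x\|<\rho_j\}$ with $j\geq0$ and $\rho_{j+1}\ge L/2$. At least $L/(30\Delta)$ of them contain no point of $S$.

For each such shell, let $E_j$ be the event that $s_{\rho_j}(x)=0$ or the window at $\rho_j$ contains a lock. This event is determined by $X_{\rho_{j+1}}$. By Lemmas \ref{lem:guide} and \ref{lem:lock}, it implies $x\notin\N$.

By Lemma \ref{lem:window}, the seven boxes of Definition \ref{def:lock} lie in $\D$ and satisfy the separation conditions of Lemma \ref{lem:insert}. Each has area $\Delta/20$. Therefore
\[
\PP^S(E_j\mid X_{\rho_j})\ge e^{-6(14\Delta+6)/\ell}\Bigl(\frac{\Delta}{40\ell}\Bigr)^7\ge\pi_0,
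\]
where $\pi_0>0$ depends only on $\ell_0$. Successive conditioning gives $\PP^S(x\in\N)\le(1-\pi_0)^{L/(30\Delta)}$, which proves \eqref{eq:frozen}.

\textbf{Item ii).} Integrate the bounds of i) over $\W$.

\textbf{Item iii).} We may assume $L<r_0$. If $\rad\N>L$, then $\N$ meets the circle $\Sigma:=\partial\B(0,L)$. It then contains a component $J$ of $\Sigma\cap\{s>0\}$. The obstacles are disjoint closed disks and $s$ is continuous, so $J$ is either $\Sigma$ or an arc of positive length.

An endpoint of such an arc lies on an obstacle boundary or is a zero of $s$. A zero of $s$ lies on a line through a listed center $c_k$ that either passes through $0$ or is tangent to $\B(c_{k-1},1)$. Each endpoint is thus one of at most four \emph{candidate points} on $\Sigma$ determined by a single center, or one of at most four determined by an ordered pair of centers. These centers lie in $\B(0,2L+1)$.

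Rotate each candidate point about $0$ by the angles $\pm1/j$. Let $Z_j$ count, with multiplicity, the rotated points that lie in $\N$. If $J\ne\Sigma$, then $Z_j\ge1$ for all large $j$. Apply \eqref{eq:mecke} with the indicator of admissibility included in $f$. The probability that $\Pi\cup S$ is admissible is at most the probability that $\Pi$ is. Together with \eqref{eq:frozen}, this gives
\[
\EE Z_j\le8\sum_{m=1}^2\bigl(\lambda\pi(2L+1)^2\bigr)^m\,Ce^{-\alpha L/\ell}.
\]
If $J=\Sigma$, then a fixed point $x_0\in\Sigma$ lies in $\N$. By Fatou's lemma,
\[
\PP(\rad\N>L)\le\PP(x_0\in\N)+\liminf_j\EE Z_j\le C\ell^2(1+L/\ell)^4e^{-\alpha L/\ell}.
\]
Halving $\alpha$ absorbs the factor $(1+L/\ell)^4$.

\textbf{Item iv).} The upper bound follows from iii). For the lower bound we use disjoint corridors, as in \cite{CMP}. Let $L:=\frac18\ell\log\ell$ and $k:=\lceil\ell^{1/4}\rceil$, and draw $k$ equally spaced segments of length $L$ from $0$. The parts of their unit neighborhoods outside $\B(0,k)$ are disjoint, and each has area at most $2L$.

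By Lemma \ref{lem:insert}, each part is free of centers with probability at least $\ell^{-1/8}$, conditionally on the others. So some part is free with probability at least $1-(1-\ell^{-1/8})^k\to1$. The ball $\B(0,k)$ is free of centers with probability at least $e^{-\pi k^2/(2\ell)}\to1$. When both events occur, $\rad\V\ge L$.

\subsection{Proof of Lemma \ref{lem:moment}}\label{app:moment}
Let $L:=\|x\|$ and $\varepsilon\in(0,1/2]$. Set $\tau_0:=1+8/\varepsilon$ and $w:=(\tau_0+3)/\varepsilon$. Take $\rho\le L-1$ with $\rho-w\ge\varepsilon L+3$, and suppose $s_\rho(x)>0$. In the window at $\rho$, consider
\[
B:=\{\tau_0\le\tau\le w-3,\ \|y\|<1\}.
\]
By Lemma \ref{lem:window}, $B$ lies in $\D$ and is at distance greater than $2$ from the complement of $Q$.

Suppose $X\cap Q$ is a single point $(\tau,y)\in B$. By Lemma \ref{lem:window} ii), this point is the next entry of the list, so $s_{\rho-w}(x)\le\|y\|s_\rho(x)$. In all cases, $s_{\rho-w}(x)\le s_\rho(x)$. The cylinder $B$ has length $(1-\varepsilon)w$, and $\int_{\|y\|<1}(1-\|y\|^d)\,dy=\kappa/2$. Lemma \ref{lem:insert} therefore gives
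\[
\EE\bigl[s_{\rho-w}(x)^d\mid X_\rho\bigr]\le s_\rho(x)^d\Bigl(1-e^{-6^d(w+6)/\ell_0}\,\frac{(1-\varepsilon)w}{2\ell}\Bigr).
\]
This also holds when $s_\rho(x)=0$. Apply it at $\rho=L-1,\ L-1-w,\dots$, which is possible at least $((1-\varepsilon)L-4-w)/w$ times. Since $s_3(x)\le s_\rho(x)$ for $\rho\ge3$, we obtain
\[
\EE\bigl[s_3(x)^d\bigr]\le e^{(4+w)/(2\ell_0)}\exp\Bigl(-\frac{\eta L}{2\ell}\Bigr),\qquad \eta:=(1-\varepsilon)^2e^{-6^d(w+6)/\ell_0}.
\]
Choose $\varepsilon:=\min(1/2,\ell_0^{-1/3})$. Then $w=O(\ell_0^{2/3})$ and $\eta\to1$ as $\ell_0\to\infty$.

\subsection{Proof of Theorem \ref{thm:time}}\label{app:time}
\textbf{Item i).} Let $\Sigma:=\partial\B(0,L)$ and $\Lambda:=2(L+2)^{2n}$. Let $x\in\Sigma\cap\F$ attain $M:=M(L)$. Delete the centers at distance less than $2$ from $x$, and let $s'$ be the speed factor in the resulting world. By Lemma \ref{lem:guide} iii), $s'(x)\ge M$.

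No remaining obstacle meets $\B(x,1/2)$. By Lemma \ref{lem:regular} ii), $s'(z)\ge M/2$ for every $z\in\Sigma$ with $\|z-x\|\le M/(2\Lambda)$. All deleted centers are at distance less than $3$ from such a point $z$. Applying Lemma \ref{lem:guide} iii) at $z$ gives $s_3(z)\ge s'(z)\ge M/2$.

These points $z$ form a cap of surface measure at least $C^{-1}(M/\Lambda)^d$. Hence
\[
M^{2d}\le C\Lambda^d\int_\Sigma s_3(z)^d\,dz.
\]
By Lemma \ref{lem:moment}, $\EE M^{2d}\le C(\Lambda L)^de^{-\eta L/(2\ell)}$. Jensen's inequality gives $\EE M\le C(\Lambda L)^{1/2}e^{-\eta L/(4d\ell)}$, which implies i).

\textbf{Item ii).} While a solution is in the shell $L-1\le\|x\|\le L$, its norm changes at rate at most $\gamma LM(\|x\|)$. A crossing of the shell passes through every radius in $[L-1,L]$. A change of variables and the Cauchy--Schwarz inequality give
\[
\gamma L\,T(L)\ge\int_{L-1}^L\frac{d\rho}{M(\rho)}\ge\Bigl(\int_{L-1}^LM(\rho)\,d\rho\Bigr)^{-1}.
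\]
By Markov's inequality and item i),
\[
\PP\bigl(T(L)\le t\bigr)\le\gamma Lt\int_{L-1}^L\EE M(\rho)\,d\rho\le C\gamma t\,L^{n+2}e^{-\eta L/(4d\ell)}.
\]

\end{document}
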